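\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Nmin}{N_{\min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Optimal Safety Bounds from One Trajectory and the Price of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Safe Policy Improvement (SPI) needs a lower confidence bound on the gain of a new policy over a baseline. The provable bounds in use add up the errors of all $K$ state-action pairs and require very large data sets. Uncertainty propagation adds the errors in squares, but is only an approximation. We determine how the errors must be combined when the data are one trajectory of an unknown logging policy, with no assumption on mixing. The answer depends on whether that policy has memory. If it has none, we prove a finite-sample bound at level $\delta$ with a margin of $\sqrt{2\log(1/\delta)}$ standard errors, up to an iterated logarithm and correction terms that contain no factor $K$. Under good coverage, the corrections are negligible once the trajectory length is nearly linear in $K$. If the logging policy may have memory, no such bound exists. The optimal margin is then the sum of the $\sqrt K$ largest errors, which can be $K^{1/4}$ standard errors. We prove this lower bound for every vector of visit counts and give an algorithm that matches it for large counts, up to a logarithmic factor.
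\end{abstract}

\section{Introduction}

In offline reinforcement learning a new controller has to be judged from a record of past operation. Often this record is a single long trajectory, and little is known about how it was produced or how quickly the system forgets its past. Safe Policy Improvement (SPI) \cite{thomas,petrik,laroche} asks that the new policy replace the baseline only if, with high probability, it is not worse.

Scholl et al.~\cite{scholl} tested how informative the available guarantees are. On a benchmark with 25 states, the provably safe algorithms needed huge amounts of data, and the bounds were never violated, which suggests that they are loose. The most informative bound came from DUIPI \cite{schneegass}, which propagates variances through the Bellman equation and assumes normality. This leaves a basic question. Can a bound as tight as uncertainty propagation be proved, or is some looseness the price of a guarantee?

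We show that both cases occur. Let $e_z$ be the standard error that the state-action pair $z$ contributes to the estimated improvement, given its observed number of visits. Let $\sigma=(\sum_ze_z^2)^{1/2}$ be the total standard error. A union bound over the $K$ pairs pays $\sum_ze_z$, which can be $\sqrt K\sigma$. Our results are the following.
\begin{itemize}
\item If the logging policy is memoryless, as the baseline in SPI usually is, a margin of essentially $\sqrt{2\log(1/\delta)}\,\sigma$ is provably safe (Theorem \ref{th:memoryless} and Proposition \ref{prop:sigma}). The bound is computed from the data alone. It needs neither the logging policy, nor a mixing time, nor independent episodes.
\item If the logging policy may have memory, as an operator or a learning algorithm does, every safe method must pay a constant times the sum of the $\sqrt K$ largest $e_z$ (Theorem \ref{th:lower}). It can thus be forced to miss an improvement of order $K^{1/4}\sigma$.
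\item This sum is also sufficient, up to a logarithmic factor and a second-order term (Theorem \ref{th:upper}). The worst-case price of memory is therefore a factor $K^{1/4}$ in the margin, or $\sqrt K$ in the amount of data.
\end{itemize}

Section \ref{sec:framework} fixes the setting and Section \ref{sec:related} classifies earlier bounds. Sections \ref{sec:memoryless} and \ref{sec:memory} treat logging without and with memory. Section \ref{sec:discussion} examines the tightness of the bounds and their limitations.

\section{Mathematical Framework}\label{sec:framework}

We consider a Markov Decision Process (MDP) with finite state space $\mathcal S$, finite action space $\mathcal A$, initial state $s_0$ and discount factor $0\le\gamma<1$. There are $K=|\mathcal S||\mathcal A|$ pairs $z=(s,a)$. Each has an unknown law $P_z$ of the reward $r\in[0,1]$ and the next state $s'$, and $P_zf$ denotes the mean of $f(r,s')$. Values are normalized to $[0,1]$ by $V^\pi(s)=(1-\gamma)\E_\pi[\sum_{t\ge0}\gamma^tR_t\mid S_0=s]$. Given a stationary candidate $\pi$ and a stationary baseline $\pi_b$, the improvement is
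\[
\Delta=V^\pi(s_0)-V^{\pi_b}(s_0).
\]

The data $\mathcal D=(S_0,A_0,R_0,\dots,S_T)$ are one trajectory of fixed length $T\ge3$, started in an arbitrary state. The actions are chosen by an unknown \emph{logger}. It is \emph{memoryless} if $A_t\sim\mu(\cdot|S_t)$ for a fixed policy $\mu$, for example $\mu=\pi_b$. A general logger may use the whole past. Let $N_z$ be the number of visits to $z$ and $\Nmin=\min_zN_z$.

\begin{definition}
A statistic $L$ is a \emph{safety bound} at level $\delta$ for a class of loggers if $\Prob(L\le\Delta)\ge1-\delta$ for every MDP and every logger in the class.
\end{definition}

Deploying $\pi$ only if $L>0$ is then safe with probability $1-\delta$. As in Thomas et al.~\cite{thomas}, the candidate may be learned by any method from an earlier part of the trajectory, on which we condition.

It is convenient to treat both policies alike. Put $\pi_+=\pi$, $r^+=r$ and $\pi_-=\pi_b$, $r^-=1-r$. For $\tau\in\{+,-\}$ let $V^\tau$ be the value of $\pi_\tau$ for the reward $r^\tau$, so that $\Delta=V^+(s_0)+V^-(s_0)-1$. Let $d^\tau(z)$ be the expected discounted number of visits of $\pi_\tau$ to $z$, starting from $s_0$. Define
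\begin{equation}\label{eq:psi}
f^\tau(r,s')=(1-\gamma)r^\tau+\gamma V^\tau(s'),\qquad
\psi_z=\sum_\tau d^\tau(z)f^\tau,\qquad c_z=\sum_\tau d^\tau(z).
\end{equation}
Then $0\le f^\tau\le1$, $0\le\psi_z\le c_z$ and $\sum_zc_z=2/(1-\gamma)$. If primes denote the same quantities in a second model $P'$, subtracting the Bellman equations gives
\begin{equation}\label{eq:simulation}
\Delta-\Delta'=\sum_{\tau,z}d'^\tau(z)(P_z-P'_z)f^\tau,\qquad
\|V^\tau-V'^\tau\|_\infty\le\max_z\frac{|(P_z-P'_z)f^\tau|}{1-\gamma}.
\end{equation}
To first order, the error of an estimated model is therefore $\sum_z(P'_z-P_z)\psi_z$. This leads to the standard errors
\begin{equation}\label{eq:errors}
e_z=\frac{\sd_{P_z}(\psi_z)}{\sqrt{N_z}},\qquad \sigma^2=\sum_ze_z^2 .
\end{equation}
We write $\|e\|_{(j)}$ for the sum of the $j$ largest $e_z$. Note that $\|e\|_{(j)}\le\sqrt j\,\sigma$.

Under any logger the data can be generated from independent \emph{stacks}: each pair $z$ has an infinite i.i.d.\ sequence with law $P_z$, whose $i$-th entry is used at the $i$-th visit. We use Hoeffding's inequality and the two results below. The letter $C$ denotes absolute constants.

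\begin{lemma}\label{lem:tools}
Let $\iota>0$. Each of the following holds with probability at least $1-2e^{-\iota}$.

(i) \textbf{(Bernstein)} A sum of independent centered variables, each bounded by $B$ in absolute value and with total variance $v$, is at most $\sqrt{2v\iota}+B\iota$ in absolute value.

(ii) \textbf{(Maurer and Pontil \cite[Theorem 10]{maurer})} For $n\ge2$ i.i.d.\ variables in $[0,c]$, the square root of the unbiased sample variance differs from the standard deviation by at most $c\sqrt{2\iota/(n-1)}$.
\end{lemma}

\section{Related Work}\label{sec:related}

\subsection{Taxonomy}

Most existing bounds belong to one of two groups, according to how they combine the errors of the pairs.

\emph{1. The errors are added.} RaMDP \cite{petrik}, SPIBB \cite{laroche}, Soft-SPIBB \cite{nadjahi}, its corrected version \cite{scholl} and the refinement of Wienh\"oft et al.~\cite{wienhoeft} start from simultaneous confidence sets for all pairs. They must allow all pairs to err in the same direction. The bound of Madhow et al.~\cite{madhow} for adaptively collected episodes also has a leading term of the form $\sum_ze_z$.

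\emph{2. The errors are added in squares.} Mannor et al.~\cite{mannor} approximate the bias and variance of the model-based estimate, and DUIPI \cite{schneegass} uses a diagonal approximation of such a variance. The limit of $T\sigma^2$ is the efficiency bound, which is attained asymptotically for mixing chains \cite{kallus}. Finite-sample error bounds with a leading term of this type are known for independent episodes \cite{yin,duan}. Likelihood methods are asymptotically sharp, but their finite-sample guarantees depend on the dimension. That of CoinDICE \cite{dai} contains the VC dimension of its function classes, and that of Li et al.~\cite{li} for one trajectory contains a factor $(T+1)^{K^2}$ in the error probability.

Feng et al.~\cite{feng} give intervals for arbitrarily dependent data. Theorem \ref{th:lower} limits every method of that generality. Lattimore \cite{lattimore} showed that adaptive covariates have a price in linear regression. We are not aware of a previous determination of this price for MDPs.

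\subsection{Replaying Data}

Fonteneau et al.~\cite{fonteneau} build artificial trajectories from logged transitions without replacement. Mandel et al.~\cite{mandel} store the transitions in queues and use them as a simulator. Our estimator is an average of such replays. The symmetry in Lemma \ref{lem:shuffle} is classical. It underlies the enumeration of Euler tours \cite{best} and the theory of Markov exchangeability \cite{diaconis,zaman}. For a single i.i.d.\ sample, averaged products of $k$ distinct observations were used for testing by Vovk and Wang \cite{vovk} and for confidence bounds by Ming et al.~\cite{ming}. We apply this idea to $k$ disjoint paths through the data. The main new step is Lemma \ref{lem:collision}, which shows that the standard error emerges from the collisions between these paths.

\section{Safety Bounds for Memoryless Logging}\label{sec:memoryless}

The difficulty with one trajectory is that the counts $N_z$ depend on the transitions being averaged. Without mixing they need not concentrate, and a union bound over their values costs a factor exponential in $K$. We avoid conditioning on the counts by using a symmetry of the trajectory.

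\subsection{Preliminaries}

For every state, discard the last transition in $\mathcal D$ that leaves it. We call the other transitions \emph{retained} and regard them as distinct objects even if their values agree. Let $m_z\in\{N_z-1,N_z\}$ be their number at the pair $z$. Let $\mathcal G$ be the $\sigma$-field generated by $S_0$, the discarded transitions and the unordered collection of retained transitions.

\begin{lemma}\label{lem:shuffle}
Let the logger be memoryless. Given $\mathcal G$, the first $m_z$ entries of the stack of $z$ are its retained transitions in uniformly random order, independently over $z$.
\end{lemma}

\begin{proof}
Generate the trajectory from one i.i.d.\ stack per state $s$, with entries $(a,r,s')$, where $a\sim\mu(\cdot|s)$ and $(r,s')\sim P_{(s,a)}$. The stack of $(s,a)$ is the subsequence with action $a$. If $\mu(a|s)=0$, it is supplied independently. Let $n_s$ be the number of departures from $s$. It suffices to show that permuting the first $n_s-1$ entries of each state stack leaves all $n_s$ unchanged. The event that the departure counts take given values is then invariant under these permutations, and so is the law of the stacks.

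For every $s$, the number of transitions in $\mathcal D$ that enter $s$, plus $1\{s=S_0\}$, equals $n_s+1\{s=S_T\}$. Run the walk on the permuted stacks until it is in a state $s$ whose $n_s$ entries have all been used. It has then been in $s$ exactly $n_s+1$ times. Hence $s=S_T$, and all transitions into $S_T$ have been used.

Call a state exhausted if all its $n_s$ entries have been used by this time. By the same count, all transitions into an exhausted state have been used. So a state whose last entry leads to an exhausted state is itself exhausted. From any visited $s\ne S_T$, following last entries leads to $S_T$, because the time of the last visit in $\mathcal D$ increases at each step. Thus all states are exhausted, and the new walk consists of the same $T$ transitions. \qed
\end{proof}

\subsection{Algorithm}

Let $H=\lceil\log T/(1-\gamma)\rceil$, so that $\gamma^H\le1/T$ and $H\ge1/(1-\gamma)$. As in SPIBB, choose a threshold $N_\wedge$, here with $H^2\le N_\wedge\le T$. A pair is \emph{open} if $m_z\ge N_\wedge$. The algorithm computes three numbers.

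\paragraph{The estimate.} Run $\pi_\tau$ from $s_0$ for $H$ steps. At an open pair, draw uniformly among those of its retained transitions that this run has not used yet. At any other pair, stop. Let $\tilde V^\tau$ be the expected discounted sum of $(1-\gamma)r^\tau$, and put
\[
\tilde\Delta=\tilde V^++\tilde V^--1.
\]
Given the data, this is the mean of a bounded variable that is easy to sample. Averaging $n$ runs of each policy evaluates it to within $\sqrt{2\log(2/\delta')/n}$ with probability $1-\delta'$, and requires no further data.

\paragraph{The standard error.} Consider the empirical model that draws retained transitions \emph{with} replacement at open pairs and stops at all others. Let $\hat V^\tau,\hat d^\tau,\hat\psi_z,\hat c_z$ be its quantities from Equation \ref{eq:psi}. With $\widehat\sd_z$ the standard deviation under the uniform law on the retained transitions of $z$, put
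\[
\hat\sigma^2=\sum_{z\text{ open}}\frac{\widehat\sd_z(\hat\psi_z)^2}{m_z}.
\]
This is uncertainty propagation with all covariances kept.

\paragraph{The largest influence.} Put $b=\max\{1/T,\ \max_{z\text{ open}}\hat c_z/m_z\}$. This is of order $1/T$ if the data cover both policies well, however many states there are.

\subsection{Safety Guarantee}

\begin{theorem}\label{th:memoryless}
Let the logger be memoryless, let $\delta,\eta\in(0,1)$ and put $x=\log\frac{3\log T}{\eta\delta}$. With probability at least $1-\delta$, simultaneously for all thresholds $N_\wedge\in[H^2,T]$,
\begin{equation}\label{eq:main}
\Delta\ \ge\ \tilde\Delta-(1+\eta)\sqrt{2x}\left(\hat\sigma+6\sqrt{\frac{H^3b}{N_\wedge}}\right)-17\,(xHb)^{2/3}.
\end{equation}
\end{theorem}

The proof needs some notation and two lemmas. A \emph{score} consists of a constant $c_0\ge0$ and finitely many components $(\nu,\varphi)$, where $\nu$ is a stationary policy and $\varphi\ge0$ is a bounded function of a transition. Its value is
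\[
h=c_0+\sum_{(\nu,\varphi)}\E_\nu\sum_{t\ge1}\gamma^{t-1}\varphi(\text{$t$-th transition}),
\]
with all runs started in $s_0$. A \emph{path} $\omega$ is either empty, or a component $(\nu,\varphi)$ together with retained transitions $i_1,\dots,i_t$ of open pairs that form a walk from $s_0$. If $z_l=(s_l,a_l)$ is the pair of $i_l$, the weight of the path is
\[
w(\omega)=\gamma^{t-1}\varphi(i_t)\prod_{l=1}^t\frac{\nu(a_l|s_l)}{m_{z_l}},\qquad w(\emptyset)=c_0 .
\]
A path is \emph{admissible} if it has at most $H$ transitions and repeats none. Paths are \emph{disjoint} if no two of them share a transition. Let $j_z(\omega)$ count the transitions of $\omega$ at $z$, and let $(m)_j=m(m-1)\cdots(m-j+1)$. Put
\[
\tilde w(\omega)=w(\omega)\prod_z\frac{m_z^{j_z(\omega)}}{(m_z)_{j_z(\omega)}}
\]
for admissible paths, and $\tilde w=0$ otherwise. Then $\tilde h=\sum_\omega\tilde w(\omega)$ is the value of the score for $H$-step runs without replacement. Finally, define
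\begin{equation}\label{eq:Ak}
A_k=\sum_{\omega_1,\dots,\omega_k}\ \prod_{p=1}^kw(\omega_p)\prod_z\frac{m_z^{J_z}}{(m_z)_{J_z}},\qquad J_z=\sum_pj_z(\omega_p),
\end{equation}
where the sum runs over $k$-tuples of disjoint admissible paths.

\begin{lemma}\label{lem:replay}
Let the logger be memoryless. Fix a score, an integer $k\ge1$ and $x>0$. With probability at least $1-e^{-x}$, the inequality $h\ge e^{-x/k}A_k^{1/k}$ holds for all thresholds $N_\wedge$.
\end{lemma}

\begin{proof}
Let $O$ consist of the option ``empty'' and all triples $(\nu,\varphi,t)$ with $1\le t\le H$. A rollout picks an option uniformly. The empty option pays $|O|c_0$. The option $(\nu,\varphi,t)$ runs $\nu$ for $t$ steps from $s_0$ and pays $|O|\gamma^{t-1}\varphi(\text{last transition})$.

Perform $k$ rollouts in succession on the infinite stacks that generated the data. Start again from the top of every stack and let the rollouts use each entry at most once. Options and actions are drawn with fresh randomness. Every entry read is independent of those read before, so the payoffs $Y_1,\dots,Y_k$ are i.i.d.\ and nonnegative, with mean at most $h$. Hence $Z=\E[Y_1\cdots Y_k\mid\mathcal G]$ has mean at most $h^k$.

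By Lemma \ref{lem:shuffle}, given $\mathcal G$, the stack of $z$ begins with a prescribed sequence of $J_z$ distinct retained transitions with probability $1/(m_z)_{J_z}$, independently over $z$. So the outcome in which the rollouts follow $\omega_1,\dots,\omega_k$ contributes to $Z$ exactly the corresponding term of Equation \ref{eq:Ak}. All other outcomes contribute nonnegative amounts. Thus $Z\ge A_k$ for every threshold, and Markov's inequality for $Z$ gives the claim. \qed
\end{proof}

Two effects separate $A_k$ from $\tilde h^k$. Tuples that share a transition are lost. Tuples that share only a state-action pair gain weight, because fewer transitions remain to be drawn there. The next lemma shows that the two effects cancel up to a variance. We write $i\in z$ if $i$ is a retained transition of the open pair $z$, and $\xi=H^2/N_\wedge\le1$.

\begin{lemma}\label{lem:collision}
Let $\tilde h>0$ and $u_i=\sum_{\omega\ni i}\tilde w(\omega)/\tilde h$. Let $u=\max_iu_i$, let $\bar u_z$ be the average of $u_i$ over $i\in z$, and put $\varepsilon=(k-1)Hu$. Then $A_k^{1/k}\ge\tilde h(1-\varepsilon)$. If $\varepsilon\le1/4$, then also
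\[
A_k^{1/k}\ge\tilde h\exp\Big(-\frac{(k-1)v}2-\frac72\varepsilon^2\Big),\qquad
v=\sum_z\sum_{i\in z}(u_i-\bar u_z)^2+\xi Hu .
\]
\end{lemma}

\begin{proof}
Since $A_1=\tilde h$, assume $k\ge2$. Let $\omega_1,\dots,\omega_k$ be independent with law $\rho=\tilde w/\tilde h$. Let $D_p$ be the event that the first $p$ of them are disjoint, and let $y_{pq}=\sum_zj_z(\omega_p)j_z(\omega_q)/m_z$. For $J+j\le m$ we have
\[
\frac{(m)_j}{(m-J)_j}\ge\Big(1-\frac Jm\Big)^{-j}\ge e^{Jj/m}.
\]
Factor $(m_z)_{J_z}$ in Equation \ref{eq:Ak} into one block per path and apply this to each block. This gives
\begin{equation}\label{eq:interaction}
A_k\ge\tilde h^k\,\E\Big[1_{D_k}\exp\sum_{p<q}y_{pq}\Big].
\end{equation}
A path with law $\rho$ meets a fixed set of $n$ transitions with probability at most $nu$. So $\Prob(D_k)\ge(1-\varepsilon)^k$ if $\varepsilon\le1$, which proves the first claim.

Now let $\varepsilon\le1/4$. If we condition at most $k$ of the paths on being disjoint, each of them has density at most $1/(1-\varepsilon)$ with respect to $\rho$. Indeed, given the others, it has law $\rho$ conditioned on an event of probability at least $1-\varepsilon$.

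Put $\chi=\Prob(D_2^c)$ and $\beta=\E[y_{12}1_{D_2}]$. Since $\sum_iu_i\le H$, we have
\[
\chi\le\sum_iu_i^2\le Hu,\qquad \beta\le\E y_{12}=\sum_zm_z\bar u_z^2\le Hu .
\]
Moreover $y_{12}\le\xi$, so $\beta\ge\E y_{12}-\xi Hu$. Together these give $\chi-\beta\le v$.

By the density bound, $\Prob(D_{p+1}^c\mid D_p)\le p\chi/(1-\varepsilon)\le\varepsilon/(1-\varepsilon)$ for $p<k$. Using $\log(1-a)\ge-a/(1-a)$, we get
\[
\log\Prob(D_k)\ge-\binom k2\frac{\chi}{1-2\varepsilon}\ge-\binom k2(1+4\varepsilon)\chi .
\]
Next let $D'\supseteq D_k$ be the event that $\omega_3,\dots,\omega_k$ are disjoint. It is independent of $\omega_1,\omega_2$. Given $D'$ and $\omega_1,\omega_2$, the probability that one of $\omega_3,\dots,\omega_k$ meets $\omega_1$ or $\omega_2$ is at most $2(k-2)Hu/(1-\varepsilon)\le3\varepsilon$. Therefore
\[
\E[y_{12}\mid D_k]\ge\E[y_{12}1_{D_k}\mid D']\ge(1-3\varepsilon)\beta .
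\]
Apply Jensen's inequality, conditionally on $D_k$, to Equation \ref{eq:interaction}. By symmetry of the paths,
\[
\log\frac{A_k}{\tilde h^k}\ge-\binom k2\big((1+4\varepsilon)\chi-(1-3\varepsilon)\beta\big)\ge-\binom k2(v+7\varepsilon Hu).
\]
Dividing by $k$ gives the second claim. \qed
\end{proof}

\begin{proof}[of Theorem \ref{th:memoryless}]
Use the score with $c_0=1$ and the two components $(\pi_\tau,(1-\gamma)r^\tau)$. Then $h=2+\Delta$ and $\tilde h=2+\tilde\Delta\in[1,3]$.

\emph{Step 1: comparing the weights.} We have $(m)_j/m^j\ge1-j^2/(2m)$. Hence, on admissible paths,
\begin{equation}\label{eq:ratio}
w\le\tilde w\le\frac{w}{1-\xi/2}\le(1+\xi)w .
\end{equation}
The paths of length $t\ge1$ have total $w$-weight at most $2(1-\gamma)\gamma^{t-1}$. A run with replacement repeats a transition within $H$ steps with probability at most $\xi/2$. So the paths of length at most $H$ that are not admissible have total $w$-weight at most $\xi$. Writing $|\omega|$ for the length, we obtain
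\begin{equation}\label{eq:total}
\sum_\omega|\omega|\,|\tilde w(\omega)-w(\omega)|\le2H\xi+H\xi+2\gamma^H\Big(H+\frac1{1-\gamma}\Big)\le7H\xi ,
\end{equation}
where the last step uses $\gamma^H\le1/T\le\xi$.

\emph{Step 2: comparing the variances.} Let $g_i$ be the sum over all paths of $w(\omega)$ times the number of occurrences of $i$ in $\omega$. Splitting a path at an occurrence of $i\in z$ shows that $g_i=\hat\psi_z(i)/m_z\le b$. Thus $\hat\sigma$ is the Euclidean norm of $g$ after centering within each pair.

Let $\tilde g_i=\tilde hu_i$. By Equation \ref{eq:ratio}, $0\le\tilde g_i\le2g_i$, so $\tilde hu\le2b$ and $\|\tilde g-g\|_\infty\le b$. By Equation \ref{eq:total}, $\|\tilde g-g\|_1\le7H\xi$, and hence $\|\tilde g-g\|_2^2\le7H\xi b$. Centering is an orthogonal projection, so
\[
\tilde h^2v\le\big(\hat\sigma+\sqrt{7H\xi b}\big)^2+6H\xi b\le\bar\sigma^2,\qquad\text{where }\bar\sigma=\hat\sigma+6\sqrt{H\xi b}.
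\]

\emph{Step 3: the bound on a grid.} Consider the numbers $\kappa=(1+\eta)^n/2$, $n=0,1,\dots$, that lie in $[1/2,T/2]$. There are at most $3\log T/\eta$ of them. With probability at least $1-\delta$, the conclusion of Lemma \ref{lem:replay} holds for all the corresponding $k=\lceil\kappa\rceil$.

Write $\lambda=\kappa/\tilde h$. Then $\varepsilon\le2\lambda Hb$. If $\lambda Hb\le1/8$, Lemma \ref{lem:collision} applies. With $e^{-a}\ge1-a$ and $k-1\le\kappa\le k$ it gives
\begin{equation}\label{eq:lambda}
\tilde\Delta-\Delta\le\frac x\lambda+\frac{\lambda\bar\sigma^2}2+42(\lambda Hb)^2 .
\end{equation}

\emph{Step 4: choosing $\lambda$.} Let
\[
\lambda^*=\min\Big\{\frac{\sqrt{2x}}{\bar\sigma},\ \frac{(xHb)^{1/3}}{8Hb}\Big\},
\qquad\text{so that}\qquad
\frac x{\lambda^*}\le\bar\sigma\sqrt{\frac x2}+8(xHb)^{2/3}.
\]
Note that $x\ge1$. If $xHb>1$ or $\lambda^*<1/2$, the margin in Equation \ref{eq:main} is at least 2 and there is nothing to prove. Otherwise $\lambda^*Hb\le1/8$, and $\tilde h\lambda^*\in[1/2,T/2]$ because $b\ge1/T$. So some grid point has $\lambda^*/(1+\eta)\le\lambda\le\lambda^*$. For this point the right-hand side of Equation \ref{eq:lambda} is at most $(1+\eta)\sqrt{2x}\,\bar\sigma+17(xHb)^{2/3}$. \qed
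\end{proof}

\section{Safety Bounds for Logging with Memory}\label{sec:memory}

\subsection{The Price of Memory}

A logger with memory can stop visiting a pair when its average happens to look good. If it does so at very many pairs, the remaining data reveal the selection. At about $\sqrt K$ pairs it goes unnoticed. The proof uses the second-moment method known from sparse signal detection \cite{ingster}.

\begin{theorem}\label{th:lower}
Consider one state with actions $0,1,\dots,K_0$, so that $K=K_0+1$. Let $\pi_b$ play action $0$ and let $\pi$ be uniform on the other actions. Fix any counts $1\le n_1\le\dots\le n_{K_0}$, let $T=n_{K_0}+\sum_ln_l$ and $\delta\le1/e$, and put
\[
j=\min\big\{K_0,\ \lfloor\sqrt{K_0\log(1/\delta)}\rfloor\big\}.
\]
Let $L$ be any safety bound at level $\delta$ for general loggers, possibly randomized. Then there are an MDP and a logger that follows a fixed schedule such that $N_0=n_{K_0}$, the other counts are a permutation of $n_1,\dots,n_{K_0}$, and
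\[
\Delta\ge\frac25\,\|e\|_{(j)},\qquad\text{but}\qquad\Prob(L>0)\le\delta^{1/4}.
\]
If $n_1=\dots=n_j=n$ and the remaining $n_l$ are at least $nK_0/j$, then $\Delta\ge\sqrt j\,\sigma/4$.
\end{theorem}

\begin{proof}
Action $0$ always pays $1/2$. The other actions, which we call arms, have Bernoulli rewards. Form $j$ disjoint groups of $g=\lfloor K_0/j\rfloor\ge K_0/(2j)$ arms. For a choice $I=(I_1,\dots,I_j)$ of one arm per group, consider the following schedule.
\begin{itemize}
\item Phase 1: for each $l\le j$, pull every arm of group $l$ exactly $n_l$ times.
\item Phase 2: bring the arms outside $I$, in the order of their indices, to the counts $n_{j+1},\dots,n_{K_0}$. Then play action $0$ exactly $n_{K_0}$ times.
\end{itemize}

In the instance $\Prob_I$, arm $I_l$ has mean $1/2+a_l$ with $a_l=1/(5\sqrt{n_l})$, all other arms have mean $1/2$, and the logger follows the schedule for $I$. Here $\Delta=\sum_{l\le j}a_l/K_0$. For an arm $z$, the function $\psi_z$ is $r/K_0$ plus a constant, so $e_z\le1/(2K_0\sqrt{N_z})$. Also $e_0=0$. Hence $\Delta\ge\frac25\|e\|_{(j)}$. For the special counts, $\sigma^2\le j/(2K_0^2n)$ and $\Delta=j/(5K_0\sqrt n)\ge\sqrt j\,\sigma/4$.

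In the instance $\Prob_0$, all means are $1/2$, so $\Delta=0$. For an arm $i$ in group $l$, let $\Lambda_i$ be the likelihood ratio of mean $1/2+a_l$ against mean $1/2$ for its rewards in Phase 1. After Phase 1, which does not depend on $I$, the logger chooses $I_l=i$ with probability proportional to $\Lambda_i$, independently over $l$. It then runs Phase 2 for this $I$. Since $L$ is a safety bound, $\Prob_0(L>0)\le\delta$.

Let $\bar\Prob$ be the law of $(\mathcal D,I)$ when $I$ is uniform and $\mathcal D\sim\Prob_I$. Given $I$, Phase 2 has the same law under $\bar\Prob$ and $\Prob_0$. Therefore
\[
\frac{d\bar\Prob}{d\Prob_0}
=\prod_{l=1}^j\frac{\Lambda_{I_l}/g}{\Lambda_{I_l}/\sum_{i\in\text{group }l}\Lambda_i}
=\prod_{l=1}^j\frac1g\sum_{i\in\text{group }l}\Lambda_i .
\]
Under $\Prob_0$ the $\Lambda_i$ are independent, with mean 1 and second moment $(1+4a_l^2)^{n_l}\le e^{4/25}\le1.18$. So
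\[
\E_0\Big(\frac{d\bar\Prob}{d\Prob_0}\Big)^2\le\Big(1+\frac{0.18}g\Big)^j\le e^{0.36j^2/K_0}\le\delta^{-1/2}.
\]
The Cauchy--Schwarz inequality gives $\bar\Prob(L>0)\le\delta^{1/4}$. The same bound then holds under $\Prob_I$ for at least one $I$. \qed
\end{proof}

The count $n$ in the last statement is arbitrary, so this loss does not vanish with more data.

\subsection{Algorithm}

To limit the influence of the logger, we give each pair a quota and ignore its transitions beyond the quota. The quotas are chosen so that fewer than $\sqrt K$ pairs fall short, and only at these pairs do we need a union bound. The estimate is a one-step correction of a pilot model, as in doubly robust evaluation \cite{kallus}.

Let $\ell=\lceil\log_2T\rceil+1$, $\iota=\log(11K\ell^2/\delta)$ and $j=\lceil\sqrt K\rceil$. If $\Nmin<8$, return $L=-1$. Otherwise proceed as follows.
\begin{enumerate}
\item Let $n$ be the largest power of two with $4n\le\Nmin$. Let $P'$ be the empirical model of the first $n$ transitions of every pair, and compute $\Delta'$, $\psi'_z$ and $c'_z$.
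\item Let $\hat s_z^2$ be the unbiased sample variance of $\psi'_z$ on the next $n$ transitions of $z$. Put $\bar s_z=\min\{c'_z,\ \hat s_z+2c'_z\sqrt{\iota/n}\}$.
\item Let $M_z$ be the largest power of two not exceeding $N_z-2n$, and put $\bar e_z=\bar s_z/\sqrt{M_z}$. Let $\theta$ be the smallest element of $\Theta=\{2^{1-i}/(1-\gamma):0\le i<\ell\}$ that is at least the $j$-th largest $\bar e_z$. The quota of $z$ is $q_z(\theta)=\max\{n,\lceil\bar s_z^2/\theta^2\rceil\}$.
\item Let $\bar\psi_z$ be the average of $\psi'_z$ over the next $\min\{q_z(\theta),M_z\}$ transitions of $z$. Return $L=\Delta^\circ-W$, where
\begin{gather*}
\Delta^\circ=\Delta'+\sum_z(\bar\psi_z-P'_z\psi'_z),\\
W=\sqrt{2\iota}\Big(\theta\sqrt K+2\sum_{z:\,\bar e_z>\theta}\bar e_z\Big)+\frac{10(|\mathcal S|+\iota)}{(1-\gamma)^2n}.
\end{gather*}
\end{enumerate}

\subsection{Safety Guarantee}

\begin{theorem}\label{th:upper}
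For every MDP and every logger, with probability at least $1-\delta$,
\[
0\le\Delta-L\le C\left(\sqrt\iota\,\|e\|_{(\lceil\sqrt K\rceil)}+\frac{|\mathcal S|+\iota}{(1-\gamma)^2\Nmin}\right).
\]
In particular, the leading term is at most $C\sqrt\iota\,K^{1/4}\sigma$.
\end{theorem}

\begin{proof}
The case $\Nmin<8$ is trivial. We define an event in terms of the infinite stacks alone, so that its probability does not depend on the logger.

Fix a power of two $n\in[2,T]$ and carry out Steps 1 and 2 on the stacks. Put $s'_z=\sd_{P_z}(\psi'_z)$ and $\alpha=\sqrt{2(|\mathcal S|+\iota)/n}$. Let $\epsilon_z(m)$ be the average of $\psi'_z-P_z\psi'_z$ over the entries $2n+1,\dots,2n+m$ of the stack of $z$. We require the following.
\begin{itemize}
\item[(a)] For every $z$, the mean rewards under $P_z$ and $P'_z$ differ by at most $\alpha$, and the next-state laws differ by at most $\alpha$ in $\ell^1$.
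\item[(b)] For every $z$, $s'_z\le\bar s_z\le s'_z+4c'_z\sqrt{\iota/n}$.
\item[(c)] For every $z$, $|\epsilon_z(m)|\le s'_z\sqrt{2\iota/m}+c'_z\iota/n$ whenever $m$ is a power of two in $[n,T]$ or one of the quotas $q_z(\theta)$, $\theta\in\Theta$.
\item[(d)] For every $\theta\in\Theta$,
\[
\Big|\sum_z\epsilon_z(q_z(\theta))\Big|\le\Big(2\iota\sum_z\frac{s_z'^2}{q_z(\theta)}\Big)^{1/2}+\frac{2\iota}{(1-\gamma)n}.
\]
\end{itemize}
Property (a) follows from Hoeffding's inequality and a union bound over subsets of $\mathcal S$. Property (b) follows from Lemma \ref{lem:tools}(ii), given the first $n$ entries of all stacks. Properties (c) and (d) follow from Lemma \ref{lem:tools}(i), given the first $2n$ entries, which determine the quotas. Summed over all $n$, the probability of a failure is at most $\ell(5K+4K\ell+2\ell)e^{-\iota}\le\delta$. Assume that none occurs, and let $n$ and $\theta$ be the values chosen by the algorithm. Note that $n>\Nmin/8$ and $M_z\ge\max\{n,N_z/4\}$.

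By (a) and Equation \ref{eq:simulation}, $\|V^\tau-V'^\tau\|_\infty\le\alpha/(1-\gamma)$ and
\begin{align*}
\Big|\Delta-\Delta'-\sum_z(P_z-P'_z)\psi'_z\Big|
&=\gamma\Big|\sum_{\tau,z}d'^\tau(z)(P_z-P'_z)(V^\tau-V'^\tau)\Big|\le\frac{2\alpha^2}{(1-\gamma)^2}.
\end{align*}
Write $q_z=q_z(\theta)$. We have $M_z<q_z$ exactly if $\bar e_z>\theta$. So, up to the error just bounded, $\Delta^\circ-\Delta$ equals
\[
\sum_z\epsilon_z(q_z)+\sum_{z:\,\bar e_z>\theta}\big(\epsilon_z(M_z)-\epsilon_z(q_z)\big).
\]
By (b), $s_z'^2/q_z\le\theta^2$. By (b), (c) and (d), the absolute value of this expression is at most
\[
\sqrt{2\iota}\Big(\theta\sqrt K+2\sum_{z:\,\bar e_z>\theta}\bar e_z\Big)+\frac{6\iota}{(1-\gamma)n}.
\]
Hence $|\Delta^\circ-\Delta|\le W$, that is, $0\le\Delta-L\le2W$.

It remains to bound $W$. Fewer than $j$ pairs have $\bar e_z>\theta$. Either $\theta$ is at most twice the $j$-th largest $\bar e_z$, or $\theta\le2/((1-\gamma)T)$. As $T\ge K\Nmin$, this gives
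\begin{equation}\label{eq:W}
W\le4\sqrt{2\iota}\,\|\bar e\|_{(j)}+\frac{C(|\mathcal S|+\iota)}{(1-\gamma)^2\Nmin}.
\end{equation}
Subtracting the flow equations of the two models and using (a) gives $\|d^\tau-d'^\tau\|_1\le\alpha/(1-\gamma)^2$. Hence $\sum_z\|\psi_z-\psi'_z\|_\infty\le4\alpha/(1-\gamma)^2$. Together with (b),
\[
\|\bar e\|_{(j)}\le2\|e\|_{(j)}+\frac1{\sqrt n}\left(\frac{4\alpha}{(1-\gamma)^2}+\frac{8\sqrt{\iota/n}}{1-\gamma}\right).
\]
Inserting this into Equation \ref{eq:W} and using $\sqrt{\iota/n}\le\alpha$ proves the theorem. \qed
\end{proof}

\section{Critical Discussion of the Safety Bounds}\label{sec:discussion}

Theorem \ref{th:memoryless} is stated in terms of $\hat\sigma$ and $b$, because these can be computed. To judge its tightness we compare them with their true counterparts. The comparison holds even when each pair has far too few visits for its next-state law to be learned.

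\begin{proposition}\label{prop:sigma}
Let the logger be memoryless and take $N_\wedge=\min_zm_z$. Put
\[
\iota=\log\frac{8KT}\delta,\qquad b_*=\max_z\frac{c_z}{N_z},\qquad\zeta=H^3\iota\Big(\frac1{\Nmin}+Kb_*\Big).
\]
There is an absolute constant $\zeta_0>0$ such that, with probability at least $1-\delta$, $\zeta\le\zeta_0$ implies
\[
b\le8b_*\qquad\text{and}\qquad|\hat\sigma-\sigma|\le C\sqrt{b_*}\,\zeta^{1/4}.
\]
\end{proposition}

\begin{proof}
For small $\zeta$ we have $\xi\le1/4$, $\iota\le T$ and $m_z\ge N_z/2$. Also $b_*\ge1/T$, since $\sum_zc_z\ge2$.

Fix $\tau$ and $z$ and write $d=d^\tau(z)$, $\hat d=\hat d^\tau(z)$. Consider the score with $c_0=0$ and the single component $(\pi_\tau,\varphi)$, where $\varphi$ indicates that a transition belongs to $z$. Its value is $d$, and $\sum_\omega w(\omega)=\hat d$. Write $\tilde d$ for its $\tilde h$. Equation \ref{eq:ratio} gives $\tilde d\le2\hat d$. Splitting paths as in Step 2 of the proof of Theorem \ref{th:memoryless} gives $\tilde du\le2Hb$, because the values of this score are at most $H$.

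Apply Lemma \ref{lem:replay} with $x=\iota$ to all these scores and all $k\le T$. This fails with probability at most $2KTe^{-\iota}$. The first claim of Lemma \ref{lem:collision} then yields
\[
\tilde d-d\le\frac{\iota\tilde d}k+2(k-1)H^2b .
\]
If $\tilde d>0$, take $k=\lceil(\iota\tilde d/(2H^2b))^{1/2}\rceil\le T$. In all cases $\tilde d-d\le5H(\iota b\hat d)^{1/2}$.

If a path of length at most $H$ repeats a transition, delete everything after its first occurrence up to and including the second. The last transition of the path stays the same. For a given shortened path there are at most $H$ positions for the deleted segment. At each position the possible segments have total discounted weight at most $H/N_\wedge$. So paths with a repetition weigh at most $\xi\hat d$. Paths longer than $H$ weigh at most $H/T$. Hence
\begin{equation}\label{eq:occupancy}
\hat d-d\le\xi\hat d+H/T+5H(\iota b\hat d)^{1/2}.
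\end{equation}
This implies $\hat d\le2d+52H^2\iota b$. Summing over $\tau$ and dividing by $m_z$ gives $b\le4b_*+208H^2\iota b/\Nmin$, so $b\le8b_*$ for small $\zeta$.

All pairs are open, so $\hat d^\tau$ and $d^\tau$ have the same total mass, which is at most $H$. Summing Equation \ref{eq:occupancy} over the pairs with $\hat d>d$ and using the Cauchy--Schwarz inequality gives $\|\hat d^\tau-d^\tau\|_1\le C\sqrt\zeta$. Since $|\hat d^\tau(z)-d^\tau(z)|/m_z\le Cb_*$, we obtain
\begin{equation}\label{eq:occupancy2}
\sum_z\frac{(\hat d^\tau(z)-d^\tau(z))^2}{m_z}\le Cb_*\sqrt\zeta .
\end{equation}

Finally, apply Hoeffding's inequality to $f^\tau$ and Lemma \ref{lem:tools}(ii) to $\psi_z$, on every initial segment of length at most $T$ of every stack. This fails with probability at most $6KTe^{-\iota}$. By Equation \ref{eq:simulation}, $\|\hat V^\tau-V^\tau\|_\infty\le H\sqrt{\iota/\Nmin}$. Therefore
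\[
\big|\widehat\sd_z(\hat\psi_z)-\sqrt{m_z}\,e_z\big|\le\sum_\tau|\hat d^\tau(z)-d^\tau(z)|+Cc_zH\sqrt{\iota/\Nmin}.
\]
Divide by $\sqrt{m_z}$ and take Euclidean norms over $z$. Equation \ref{eq:occupancy2} and $\sum_zc_z^2/m_z\le4Hb_*$ give the claim. \qed
\end{proof}

\paragraph{Memoryless logging.} Under the conditions of Proposition \ref{prop:sigma}, the margin in Equation \ref{eq:main} is at most
\[
(1+\eta)\sqrt{2x}\,\sigma+C\sqrt{xb_*}\,\zeta^{1/4}+C(xHb_*)^{2/3}.
\]
When all pairs are open, exchanging $\pi$ and $\pi_b$ replaces $\tilde\Delta$ by $-\tilde\Delta-2\gamma^H$ and leaves the margin unchanged. So the same margin, plus $2/T$, also bounds $\Delta-\tilde\Delta$ with probability $1-\delta$.

For example, fix $\gamma$, $\delta$ and $\eta$ and let $K$ grow. Suppose that the counts are of order $T/K$, the occupancies are $O(1/K)$ and $\sigma^2$ is of order $1/T$. Then both corrections are negligible as soon as $T\gg K\log^4T$. Drawing without replacement matters here. The usual model-based estimate has in general a bias of order $1/\Nmin$ \cite{mannor}, which exceeds $\sigma$ until $T$ is of order $K^2$.

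The leading constant cannot be improved. Already for one Bernoulli mean, the Neyman--Pearson lemma and the central limit theorem force an asymptotic margin of $\Phi^{-1}(1-\delta)\sigma$, where $\Phi$ is the standard normal distribution function. This quantile is asymptotic to $\sqrt{2\log(1/\delta)}$ as $\delta\to0$. Table \ref{tab:summary} summarizes the results.

\begin{table}[h]
\centering
\caption{Leading term of the safety margin, without logarithmic factors.}\label{tab:summary}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Setting} & \textbf{Margin} & \textbf{Worst ratio to $\sigma$}\\
\hline
Union bound over all pairs & $\sum_ze_z$ & $K^{1/2}$\\
\hline
Optimal for general loggers & $\|e\|_{(\lceil\sqrt K\rceil)}$ & $K^{1/4}$\\
\hline
Optimal for memoryless loggers & $\sigma$ & $1$\\
\hline
\end{tabular}
\end{table}

\paragraph{Limitations.} The corrections in Theorem \ref{th:memoryless} are polynomial in $H$, and for long horizons they dominate at moderate sample sizes. We have run no experiments and make no numerical claim about the benchmarks of \cite{scholl}. Theorems \ref{th:lower} and \ref{th:upper} match only up to a logarithmic factor, and only for counts large enough that the second-order term is negligible. The lower bound holds for every vector of counts, not for every MDP. Finally, the candidate has to be fixed before the data used for the bound are seen. Choosing it on the same data from a fixed finite set $\Pi$ requires replacing $\delta$ by $\delta/|\Pi|$.

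\section{Conclusion}

We determined how the errors of the state-action pairs must be combined in a safety bound computed from one trajectory. For a memoryless logger they may be added in squares. Uncertainty propagation becomes a proof once the last exit of each state is discarded and the estimate is computed without replacement. For a logger with memory this is impossible, and the sum of the $\sqrt K$ largest errors takes its place. In both cases the usual union bound can be loose by a power of $K$.

Two questions seem most relevant for applications. The first is whether the horizon can be removed from the correction terms of Theorem \ref{th:memoryless}. The second concerns loggers with only a few bits of hidden memory, which are covered neither by Lemma \ref{lem:shuffle} nor by the construction in Theorem \ref{th:lower}.

\end{document}
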